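# The Minimum Block Sensitivity of a Rare Label under Smoothed Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the block sensitivity of Hahn, Jurafsky and Futrell (2021) can be. Inputs of length $n$ come from a Markov source of fixed order whose transition probabilities are bounded below by a fixed positive constant. Uniform bits and smoothed n-gram models are examples. Among binary tasks whose rarer label has probability at least $\mu$, the least average block sensitivity is

$$\mu^{\,1-(1+o(1))/\log_2\ln\kappa}\qquad\text{as }\ \kappa=\min\Big\{\frac{n}{\ln(1/\mu)},\ \frac1\mu\Big\}\to\infty .$$

The leading constant is the same for all such sources. The bound previously available for uniform bits was of order $\mu\log(1/\mu)$. Our lower bound iterates a masking process that takes a square root of the number of masked positions in each round. The matching tasks impose constraints at doubly exponentially separated scales. We also obtain a sharp tradeoff showing that block sensitivity and ordinary sensitivity cannot both be near their minima.

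## 1 Introduction

How simple can a classification task be? Hahn et al. (2021) measure the complexity of a task by **block sensitivity**. One partitions the input into blocks, resamples each block separately from a language model, and adds up the resulting variances of the label, using the best partition for each input. They prove an upper bound for Lipschitz classifiers that average local features, and find that tasks with low scores are easy for simple models. A task can also score low merely because one of its labels is rare. To interpret a low score, one needs to know the least value that the label frequencies allow.

Existing results give only a weak answer. The general lower bound of Hahn et al. is that block sensitivity is at least ordinary sensitivity. For uniform bits and a label of probability $\mu\le 1/2$, the edge-isoperimetric inequality then gives $2\mu\log_2(1/\mu)$. Conjunctions attain this value for ordinary sensitivity, but their average block sensitivity is about $\mu^{0.415}$.

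We show that neither expression is the true minimum. For sufficiently long inputs, as $\mu\to0$, the minimum is

$$\mu^{\,1-(1+o(1))/\log_2\ln(1/\mu)} .$$

This holds for every Markov source of fixed order with transition probabilities bounded away from zero. Theorem 1 also gives the dependence on input length.

The iterated logarithm has a simple origin. By choosing which $s$ symbols to resample, one can shift a sum by about $s$, but the resampling adds noise of size about $\sqrt s$. A single block therefore controls only the scales between $\sqrt s$ and $s$, and about $\log_2\ln\kappa$ such ranges fit below $\kappa$. Our lower bound shows that this count applies to arbitrary tasks, which need have no additive structure.

Section 2 gives the definitions and the main theorem. We first prove the lower bound (Section 3), and then construct tasks that attain it (Section 4). Section 5 treats thresholded lexical classifiers and max pooling. Section 6 relates the results to earlier work, and Section 7 concludes.

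## 2 Sensitivity of Rare Labels

### 2.1 Formal Definitions

Let $\Pi$ be a distribution on $\Sigma^n$, where $|\Sigma|\ge2$. A **task** is a function $f:\Sigma^n\to\{-1,1\}$. We write $A=f^{-1}(1)$ and $\mu(f)=\Pi(A)$.

For $P\subseteq\{1,\dots,n\}$, the **cell** $x^{\oplus P}$ is the set of strings that agree with $x$ outside $P$. Following Hahn et al. (2021), let

$$s(f,x,P)=\operatorname{Var}\big(f(X)\mid X\in x^{\oplus P}\big),\qquad bs(f,x)=\max_{P_1\dot\cup\cdots\dot\cup P_l}\ \sum_{j}s(f,x,P_j),$$

where the maximum is over partitions of the positions. The **average block sensitivity** and the ordinary **average sensitivity** are

$$\widehat{bs}(f)=\mathbb E\, bs(f,X),\qquad as(f)=\mathbb E\sum_i s(f,X,\{i\}),\qquad X\sim\Pi .$$

Thus $\widehat{bs}(f)\ge as(f)$. If $q=\Pi(A\mid x^{\oplus P})$, then $s(f,x,P)=4q(1-q)$. In particular, a task that depends on $n'$ positions has $as(f)\le4n'\mu(f)$.

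Fix an integer $k\ge0$ and a number $p>0$. We call $\Pi$ a **$(k,p)$-source** if the law of each symbol given its predecessors depends only on its position and on the preceding $k$ symbols, and gives every element of $\Sigma$ probability at least $p$. From now on $\Pi$ is such a source. Implicit constants depend only on $k$ and $p$.

The probability $\Pi(x)$ is a product of transition probabilities, each involving at most $k+1$ consecutive positions. This has two consequences.

**(F1)** Given all symbols outside an interval of length $t$, each filling of the interval has probability at least $p^{t+k}$. Indeed, at most $t+k$ factors involve the interval, and their product sums to at most $1$ over the fillings. In particular, each value of one symbol has probability at least $p_*:=p^{k+1}$ given any set of other symbols.

**(F2)** Intervals that are pairwise separated by at least $k$ positions are independent given all symbols outside them.

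### 2.2 The Main Result

**Theorem 1.** *For all $k,p$ and $\varepsilon\in(0,1)$ there is $\kappa_0$ with the following property. Let $\Pi$ be a $(k,p)$-source on $\Sigma^n$, let $0<\mu<1/2$, and suppose that $\kappa:=\min\{n/\ln(1/\mu),\,1/\mu\}\ge\kappa_0$. Then*

$$\mu^{\,1-(1-\varepsilon)/\log_2\ln\kappa}\ \le\ \min_{f:\ \mu\le\mu(f)\le1/2}\widehat{bs}(f)\ \le\ \mu^{\,1-(1+\varepsilon)/\log_2\ln\kappa}.$$

**Why assume smoothing?** Suppose that the symbols are independent and that some word has probability $\mu$. The task of detecting this word in the first position has $\widehat{bs}(f)=4\mu(1-\mu)$. So the theorem needs a lower bound on symbol probabilities. It concerns labels that are rare because of a combination of symbols.

### 2.3 Reduction to a Single Block

For a function $g\ge0$ and a cell $C$, write $g(C)=\mathbb E[g(X)\mid X\in C]$. The **maximal function** of $g$ is

$$\mathcal Mg(x)=\max_P\ g(x^{\oplus P}).$$

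Thus $\mathbb E\,\mathcal M1_A$ is the best probability of landing in $A$ for a player who sees $X$ and may resample one set of positions, once.

**Lemma 2.** *If $\mu(f)\le1/2$ and $f$ depends on at most $n'$ positions, then for all $x$,*

$$p_*\,\mathcal M1_A(x)\ \le\ bs(f,x)\ \le\ 4n'\,\mathcal M1_A(x).$$

*Proof.* At most $n'$ blocks of a partition have positive variance, and each has variance at most $4\mathcal M1_A(x)$. This gives the upper bound.

For the lower bound, let $P$ attain $q=\mathcal M1_A(x)$. If $q\le1/2$, then $s(f,x,P)\ge2q$. Otherwise, add positions to $P$ one at a time until the conditional probability of $A$ is at most $1/2$. This eventually happens, since $\mu(f)\le 1/2$. By (F1), each addition multiplies that probability by at least $p_*$. We therefore stop at a value in $[p_*/2,1/2]$, where the variance is at least $p_*$. ∎

## 3 Sensitivity Bounds for Arbitrary Tasks

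The lower bound in Theorem 1 follows from a tradeoff that does not involve the input length.

**Proposition 3.** *Let $\varepsilon\in(0,1)$, and let $\kappa$ be sufficiently large in terms of $k,p,\varepsilon$. Suppose that $\mu=\mu(f)\in(0,1/2]$ and $as(f)\le\kappa\,\mu\ln(1/\mu)$. Then*

$$\widehat{bs}(f)\ \ge\ p_*\,\mathbb E\,\mathcal M1_A\ \ge\ p_*\,\mu^{\,1-(1-\varepsilon)/\log_2\ln\kappa}.$$

We first describe one round of masking for independent symbols. We then show how to obtain independence from a Markov source, and iterate.

### 3.1 One Round of Masking

A distribution $R$ over cells is **fair** for $\pi$ if $\sum_CR(C)\,\pi(\cdot\mid C)=\pi$. For $g\ge0$ with mean $\bar g>0$, the **tilt** of a fair $R$ is the probability distribution $Q(C)=R(C)g(C)/\bar g$.

In a product space we write a cell as a word in which the masked coordinates are replaced by $*$. The number of stars is $\dim C$. We write $x^{i\to a}$ for $x$ with coordinate $i$ set to $a$.

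**Lemma 4.** *Let $\pi=\pi_1\otimes\cdots\otimes\pi_m$, where each $\pi_i$ gives every point of its finite domain probability at least $\alpha>0$. Let $g\ge0$ have mean $\bar g>0$, and put*

$$I(g)=\sum_i\mathbb E_\pi\big[\max_a g(X^{i\to a})-g(X)\big].$$

*There is a fair $R$ whose tilt $Q$ satisfies:*

- *(a)* $\mathbb E_Q\,g(C)\le\mathbb E_\pi\,\mathcal Mg$;
- *(b)* $\mathbb E_Q\dim C\le I(g)/\bar g$;
- *(c)* $(\mathbb E_Q\dim C)^2\le\alpha^{-2}\,m\ \mathbb E_Q\ln\big(g(C)/\bar g\big)$.

*Proof.* We generate $C$ from left to right, identifying a prefix $z$ with the cell $z*\cdots*$. For a prefix $z$ of length $i-1$ with $g(z)>0$, define

$$\rho_i(a)=\frac{g(za)}{g(z)},\qquad h_i=\max_a\rho_i(a),\qquad \delta_i=1-\frac1{h_i}.$$

Here $\sum_a\pi_i(a)\rho_i(a)=1$, so $h_i\ge1$. If $g(z)=0$, take $\rho_i\equiv1$.

Under $R$, the next letter is $*$ with probability $\delta_i$, and is $a$ with probability $\pi_i(a)/h_i$. Equivalently, we draw $X\sim\pi$ and decide whether to mask each $X_i$ before looking at it. Masked values are never inspected, so $X$ has law $\pi(\cdot\mid C)$ given $C$. Hence $R$ is fair, and so is the law of each prefix.

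The ratio $g(C)/\bar g$ is the product of $\rho_i(C_i)$ over the unmasked coordinates. Under $Q$, therefore, the next letter is $*$ with probability $\delta_i$, and is $a$ with probability $\pi_i(a)\rho_i(a)/h_i$.

(a) The law $Q$ can also be produced from $X\sim\pi$. Look at $X_i$, keep it with probability $\rho_i(X_i)/h_i\le1$, and mask it otherwise. The resulting cell has law $Q$ and contains $X$. Thus $g(C)\le\mathcal Mg(X)$.

(b) We have $\mathbb E_Q\dim C=\sum_i\mathbb E_Q\delta_i$. With $z$ the prefix of length $i-1$,

$$\mathbb E_Q\,\delta_i\le\mathbb E_Q[h_i-1]=\bar g^{-1}\,\mathbb E_R\big[\max_ag(za)-g(z)\big].$$

By independence, $\max_ag(za)\le\mathbb E_\pi[\max_ag(X^{i\to a})\mid X\in z]$. Now use fairness of the law of $z$, and sum over $i$.

(c) The total variation distance between $\rho_i\pi_i$ and $\pi_i$ is at least $\alpha(h_i-1)$. Pinsker's inequality gives

$$\mathbb E_Q\ln\frac{g(C)}{\bar g}=\sum_i\mathbb E_Q\frac{\mathrm{KL}(\rho_i\pi_i\,\|\,\pi_i)}{h_i}\ \ge\ 2\alpha^2\sum_i\mathbb E_Q\frac{(h_i-1)^2}{h_i}\ \ge\ \alpha^2\sum_i\mathbb E_Q\,\delta_i^2 .$$

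The Cauchy–Schwarz inequality completes the proof. ∎

The two descriptions of $Q$ have different uses. The one in (a) bounds what a round can gain. The description as the tilt of a fair law lets us repeat the round inside the masked region.

### 3.2 From Markov Sources to Independent Segments

We may assume $k\ge1$, since a $(0,p)$-source is also a $(1,p)$-source. Cut the input into consecutive chunks $W_1,W_2,\dots$ of length $k$, the last possibly shorter. Under $\Pi$, the chunks form a first-order Markov chain whose transition probabilities are at least $q:=p^k$.

Fixing every $\ell$-th chunk makes the remaining segments independent. The next lemma shows that, for a suitable offset, this reveals only a small fraction of the information in the label.

**Lemma 5.** *Let $\nu$ be any distribution on $\Sigma^n$, and let $\ell\ge2$. For a residue $c$ modulo $\ell$, let $\nu^c$ and $\Pi^c$ be the laws of $(W_j)_{j\equiv c}$ under $\nu$ and $\Pi$. Then*

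$$\sum_{c}\mathrm{KL}(\nu^c\|\Pi^c)\le2q^{-3}\,\mathrm{KL}(\nu\|\Pi).$$

*Proof.* Regard $W_j$ as a constant for $j\le0$. Let $G_j$ be the transition matrix of $\Pi$ from $W_{j-1}$ to $W_j$. Define the row vectors

$$u_j=\nu(W_j=\cdot\mid W_{\le j-1})-G_j(W_{j-1},\cdot),\qquad v_j=\nu(W_j=\cdot\mid W_{\le j-\ell})-\Pi(W_j=\cdot\mid W_{j-\ell}).$$

The chain rule and Pinsker's inequality give $\sum_j\mathbb E_\nu\|u_j\|_1^2\le2\,\mathrm{KL}(\nu\|\Pi)$. Telescoping over the last $\ell$ steps gives

$$v_j=\sum_{t=0}^{\ell-1}\mathbb E_\nu[u_{j-t}\mid W_{\le j-\ell}]\ G_{j-t+1}\cdots G_j .$$

Each $u_j$ has coordinate sum zero. Each $G_j$ has entries at least $q$, so it multiplies the $\ell_1$ norm of such a vector by at most $1-q$. By the Cauchy–Schwarz and Jensen inequalities,

$$\sum_j\mathbb E_\nu\|v_j\|_1^2\le q^{-1}\sum_j\sum_{t\ge0}(1-q)^t\,\mathbb E_\nu\|u_{j-t}\|_1^2\le2q^{-2}\,\mathrm{KL}(\nu\|\Pi).$$

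Finally, $\Pi^c$ is a Markov chain with transition probabilities at least $q$. The chain rule, convexity of relative entropy, and the bound $\mathrm{KL}\le\chi^2$ yield

$$\mathrm{KL}(\nu^c\|\Pi^c)\le\sum_{j\equiv c}\mathbb E_\nu\,\mathrm{KL}\big(\nu(W_j=\cdot\mid W_{\le j-\ell})\,\big\|\,\Pi(W_j=\cdot\mid W_{j-\ell})\big)\le q^{-1}\sum_{j\equiv c}\mathbb E_\nu\|v_j\|_1^2 .$$

Summing over $c$ proves the lemma. ∎

### 3.3 Iterated Masking

*Proof of Proposition 3.* The first inequality is Lemma 2. For the second, put

$$g=1_A/\mu,\qquad L=\ln(1/\mu),\qquad\beta=\ln\mathbb E\,\mathcal Mg,\qquad\lambda=\log_2\ln\kappa .$$

Then $0\le\beta\le L$, and we must show that $\beta\ge(1-\varepsilon)L/\lambda$.

**The first cell.** Choose an integer $\ell\ge2$ with $2q^{-3}/\ell\le\varepsilon/2$. The distribution $\nu=g\Pi$ has $\mathrm{KL}(\nu\|\Pi)=L$. By Lemma 5, some residue $c$ has $\mathrm{KL}(\nu^c\|\Pi^c)\le\varepsilon L/2$.

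Let $C_0$ be the cell obtained from $X\sim\Pi$ by masking everything except the chunks with index congruent to $c$. Its law is fair. Call the maximal masked intervals *segments*, and regard each segment as one coordinate. By (F1) and (F2), $\Pi(\cdot\mid C_0)$ is a product over the segments, and every filling of a segment has probability at least $\alpha:=p^{\ell k}$.

**The later cells.** Given $C_j$, draw $C_{j+1}\subseteq C_j$ from the fair law of Lemma 4, applied to $\Pi(\cdot\mid C_j)$ and the restriction of $g$. If $g(C_j)=0$, put $C_{j+1}=C_j$. Let $R$ be the law of this chain. Each $C_j$ has a fair law under $R$.

Let $Q$ be the law of the chain in which $C_0$ and all later steps are tilted. The tilts telescope, so

$$Q(C_0,\dots,C_j)=R(C_0,\dots,C_j)\,g(C_j).$$

In particular,

$$\mathbb E_Q\ln g(C_0)=\mathrm{KL}(\nu^c\|\Pi^c)\le\varepsilon L/2. \tag{1}$$

**Each round reveals at most $\beta$.** The maximal function within $C_j$ is at most the global one. By Lemma 4(a) and fairness,

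$$\mathbb E_Q\frac{g(C_{j+1})}{g(C_j)}\le\mathbb E_Q\frac{\mathbb E[\mathcal Mg\mid C_j]}{g(C_j)}\le\mathbb E_R\,\mathbb E[\mathcal Mg\mid C_j]=e^\beta .$$

Jensen's inequality gives

$$\mathbb E_Q\ln\frac{g(C_{j+1})}{g(C_j)}\le\beta. \tag{2}$$

**The masked region shrinks quickly.** Let $d_j=\mathbb E_Q\dim C_j$, counted in segments. Averaging Lemma 4(b) over $C_0$ gives

$$d_1\le\frac1\mu\sum_{\text{segments }S}\Pr\big[f\text{ is not constant on }X^{\oplus S}\big].$$

If $f$ is not constant on $x^{\oplus S}$, there are $y\in x^{\oplus S}$ and $i\in S$ such that $f$ is not constant on $y^{\oplus\{i\}}$. By (F1), $y$ has conditional probability at least $\alpha$, and $s(f,y,\{i\})\ge\alpha$. Hence

$$d_1\le\alpha^{-2}as(f)/\mu\le\alpha^{-2}\kappa L .$$

Next apply Lemma 4(c) conditionally on $C_j$, and then Cauchy–Schwarz and (2). This gives

$$d_{j+1}\le\alpha^{-1}\sqrt{\beta\,d_j}. \tag{3}$$

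Since $\beta\le L$, induction yields $d_j\le\alpha^{-2}L\,\kappa^{2^{1-j}}$. Put $t=\lceil\lambda\rceil+2$. Then $d_{t-1}\le e\,\alpha^{-2}L$, and one more use of (3) gives $d_t\le2\alpha^{-2}\sqrt{\beta L}$.

**Adding up.** Under $Q$, the cell $C_t$ meets $A$. Therefore $g(C_t)\ge\alpha^{\dim C_t}/\mu$. Taking logarithms and using (1) and (2), we obtain

$$L\le\mathbb E_Q\ln g(C_t)+d_t\ln(1/\alpha)\le\frac{\varepsilon L}2+t\beta+2\alpha^{-3}\sqrt{\beta L}.$$

If $\beta<(1-\varepsilon)L/\lambda$, it follows that

$$1\le\frac\varepsilon2+(1-\varepsilon)\frac{\lambda+3}\lambda+\frac{2}{\alpha^{3}\sqrt\lambda}.$$

This is false for large $\kappa$, because $\alpha$ depends only on $k,p,\varepsilon$. ∎

*Proof of the lower bound in Theorem 1.* Write $\mu'=\mu(f)\in[\mu,1/2]$ and $L=\ln(1/\mu)$. If $\mu'\ge\sqrt\mu$, the partition with a single block gives $\widehat{bs}(f)\ge2\sqrt\mu$, which suffices. The claim is also immediate if $as(f)\ge1$. In the remaining case $\ln(1/\mu')\ge L/2$, and

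$$as(f)\le\mu'\min\{4n,1/\mu\}\le8\kappa\,\mu'\ln(1/\mu').$$

Apply Proposition 3 with $8\kappa$ and $\varepsilon/2$, and use $\mu'\ge\mu$. As $\kappa\to\infty$, we have $\log_2\ln(8\kappa)\sim\log_2\ln\kappa$. Also $L/\log_2\ln\kappa\to\infty$, because $L\ge\ln\kappa$. The slack in the exponent therefore absorbs the factor $p_*$. ∎

## 4 Tasks of Minimal Sensitivity

The next result gives the upper bound in Theorem 1. It also shows that the exponent in Proposition 3 is asymptotically sharp when $\mu\le1/\kappa$.

**Proposition 6.** *Let $\varepsilon\in(0,1)$, and let $\kappa$ be sufficiently large in terms of $k,p,\varepsilon$. Suppose that $0<\mu\le1/\kappa$ and $n\ge\kappa\ln(1/\mu)$. For every $(k,p)$-source on $\Sigma^n$, there is a task with*

$$\mu\le\mu(f)\le2\mu,\qquad as(f)\le\kappa\,\mu\ln(1/\mu),\qquad\widehat{bs}(f)\le\mu^{\,1-(1+\varepsilon)/\log_2\ln\kappa}.$$

The task asks whether many weighted counts are all close to integers. The counts form $J$ groups, with weights that shrink rapidly from one group to the next. Resampling a block scrambles the groups with large weights and barely moves those with small weights. Only one group lies in between, so the choice of block can help with only about a $1/J$ fraction of the constraints.

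### 4.1 Construction on One Window

Let $J$ be large in terms of $k$ and $p$. Set

$$K=2^{J^2},\qquad H=J^32^J,\qquad D=JH,\qquad S_j=K^{3\cdot2^j-3},\qquad N=KS_J^2,\qquad r=1+\log_2N .$$

Then $S_1=K^3$, $S_{j+1}=K^3S_j^2$, and $r\le6J^22^J$. Any fixed polynomial in $D$, $r$ and $\ln K$ is $o(K)$.

Divide the coordinates of $\mathbb R^D$ into $J$ groups of size $H$. We will choose vectors $a_1,\dots,a_N\in\mathbb R^D$ whose entries in group $j$ lie in $[0,1/S_j]$.

Fix a symbol $\sigma\in\Sigma$ and a window of $N$ consecutive positions, numbered $1,\dots,N$. For a shift $\theta\in(\mathbb R/\mathbb Z)^D$, define

$$\phi(x)=\theta+\sum_{i\le N:\ x_i=\sigma}a_i,\qquad A_\theta=\Big\{x:\ \|\phi_h(x)\|\le\frac1{2K}\ \text{ for all }h\le D\Big\}.$$

Here $\|\cdot\|$ is the distance to the nearest integer.

A **$j$-frequency** is a vector $\xi\in\mathbb Z^D$ supported on groups $1,\dots,j$, with all $|\xi_h|<K$. Every such vector satisfies $|\langle\xi,a_i\rangle|\le DK/S_1\le1/2$.

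**Lemma 7.** *The vectors $a_i$ can be chosen so that the following holds. For every $j\le J$ and all linearly independent $j$-frequencies $\xi^1,\dots,\xi^r$, fewer than $K$ indices $i$ satisfy*

$$\max_{l\le r}|\langle\xi^l,a_i\rangle|\le\frac1{4S_j}. \tag{4}$$

*Proof.* Choose all entries independently and uniformly from their intervals. Fix $j$ and the frequencies. The integer matrix with rows $\xi^l$ has an $r\times r$ minor of absolute value at least $1$, using columns from groups $1,\dots,j$.

Condition on the entries of $a_i$ outside those columns. The remaining $r$ entries have joint density at most $S_j^r$, and (4) confines them to a set of volume at most $(2S_j)^{-r}$. So (4) has probability at most $2^{-r}=1/(2N)$.

These events are independent for different $i$. The probability that at least $K$ of them occur is at most $\binom NK(2N)^{-K}\le2^{-K}$. There are at most $J(2K)^{Dr}=2^{o(K)}$ choices of $j$ and the frequencies, so a union bound finishes the proof. ∎

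Fix such vectors. The next lemma shows that every large block scrambles the first groups, however the block is chosen.

**Lemma 8.** *Let $j\le J$, and let $P$ be a subset of the window with $|P|\ge KS_j^2$. For every $y\in\Sigma^n$ and every $\theta$,*

$$\Pi\Big(\|\phi_h(X)\|\le\tfrac1{2K}\text{ for all }h\text{ in groups }1,\dots,j\ \Big|\ X\in y^{\oplus P}\Big)\le2(2K)^r\,(3/K)^{jH}.$$

*Proof.* The normalized Fejér kernel

$$\Big(\frac{\sin\pi Ku}{K\sin\pi u}\Big)^2=\frac1K\sum_{|b|<K}\Big(1-\frac{|b|}K\Big)e^{2\pi\mathrm i bu}$$

is nonnegative, and is at least $4/\pi^2>1/3$ when $\|u\|\le1/(2K)$. Taking a product over the $jH$ coordinates bounds the probability by

$$(3/K)^{jH}\sum_{j\text{-frequencies }\xi}|\chi(\xi)|,\qquad\chi(\xi)=\mathbb E\big[e^{2\pi\mathrm i\langle\xi,\phi(X)\rangle}\mid X\in y^{\oplus P}\big].$$

Call $\xi$ *active* if at least $|P|/(2r)$ indices $i\in P$ have $|\langle\xi,a_i\rangle|>1/(4S_j)$. Since $|P|-K\ge|P|/2$, Lemma 7 shows that any $r$ linearly independent $j$-frequencies include an active one. The inactive frequencies thus span a space of dimension less than $r$. A vector in that space is determined by a fixed set of fewer than $r$ coordinates. Hence there are at most $(2K)^r$ inactive frequencies, and each contributes at most $1$.

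Now let $\xi$ be active. Among the indices witnessing this, choose a set $V$ within one residue class modulo $k+1$, with $|V|\ge|P|/(2r(k+1))$. Condition on all symbols outside $V$. By (F1) and (F2), the events $X_i=\sigma$ for $i\in V$ become independent, with probabilities $\eta_i\in[p_*,1-p_*]$.

For $i\in V$ and $u=\langle\xi,a_i\rangle$, we have $1/(4S_j)<|u|\le1/2$. Therefore

$$|1-\eta_i+\eta_ie^{2\pi\mathrm iu}|^2=1-4\eta_i(1-\eta_i)\sin^2\pi u\le1-\frac{p_*}{2S_j^2}.$$

It follows that

$$|\chi(\xi)|\le\exp\Big(-\frac{p_*|V|}{4S_j^2}\Big)\le\exp\Big(-\frac{p_*K}{8r(k+1)}\Big)\le(2K)^{-D}.$$

The active frequencies together contribute at most $1$. ∎

**Blocks of arbitrary size.** Let $P$ be any subset of the window, and let $j\le J$ be the least positive index with $|P|\le KS_j^2$. Changing the symbols in $P$ moves each coordinate in a group after $j$ by at most

$$KS_j^2/S_{j+1}=K^{-2}\le1/(2K).$$

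So $y^{\oplus P}$ can meet $A_\theta$ only if $\|\phi_h(y)\|\le1/K$ throughout those groups. If $j\ge2$, Lemma 8 also applies to the first $j-1$ groups. For every $P$ in the window we therefore have

$$\Pi(A_\theta\mid y^{\oplus P})\le F_\theta(y):=2(2K)^r\sum_{j=1}^J\Big(\frac3K\Big)^{(j-1)H}\,\mathbf 1\Big[\|\phi_h(y)\|\le\tfrac1K\text{ in all groups after }j\Big]. \tag{5}$$

The function $F_\theta$ depends only on the symbols in the window.

Put $L_0=D\ln K=J^62^J\ln2$ and $\Gamma=2(2K)^r3^D$. Then $\ln\Gamma=O(J^42^J)=O(L_0/J^2)$. For fixed $y$ and uniform $\theta$, the point $\phi(y)$ is uniform on the torus. Hence

$$\Pr_\theta[y\in A_\theta]=e^{-L_0},\qquad\mathbb E_\theta F_\theta(y)\le J\,\Gamma\,e^{-(1-1/J)L_0}. \tag{6}$$

Lemma 8, applied with $j=J$ to the whole window, also gives for every $\theta$

$$\Pi(A_\theta\mid\text{all symbols outside the window})\le\Gamma e^{-L_0}. \tag{7}$$

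### 4.2 Combining Windows

*Proof of Proposition 6.* Let $L=\ln(1/\mu)\ge\ln\kappa$, and let $J$ be the largest integer with $J^82^J\le\ln\kappa$. Then

$$J=(1-o(1))\log_2\ln\kappa,\qquad L_0\le L/J^2,\qquad N\le\kappa .$$

Put $T=\lfloor(L-1)/L_0\rfloor$ and $\mu_0=e^{-TL_0}$. Thus $e\mu\le\mu_0\le e^{L_0+1}\mu$ and $TN\le\kappa L\le n$.

Divide the first $TN$ positions into $T$ windows, with independent uniform shifts $\theta_1,\dots,\theta_T$. Let $A$ be the event that every window passes its test.

**Bounding the maximal function.** Fix $x$ and $P$, and let $x^{(t)}$ be the content of window $t$. Within $x^{\oplus P}$, condition on all symbols outside window $t$. By (5), that window passes with probability at most $F_{\theta_t}(x^{(t)})$, whatever those symbols are. Conditioning on the windows' tests in succession gives

$$\mathcal M1_A(x)\le\prod_tF_{\theta_t}(x^{(t)}).$$

The same argument with (7) gives $\Pi(A)\le\Gamma^T\mu_0$ for all shifts. By (6),

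$$\mathbb E_\theta\,\Pi(A)=\mu_0,\qquad\mathbb E_\theta\,\mathbb E\,\mathcal M1_A\le U:=(J\Gamma)^T\mu_0^{1-1/J}.$$

**Fixing the shifts.** Comparing expectations, we find shifts for which

$$\frac{\Pi(A)}{\mu_0}\ge\frac12+\frac{\mathbb E\,\mathcal M1_A}{2U}.$$

For these shifts, $\Pi(A)\ge\mu_0/2\ge\mu$ and $\mathbb E\,\mathcal M1_A\le2\Gamma^TU$.

**Adjusting the label probability.** Each assignment to the first $TN$ positions has probability at most $(1-p)^{TN}$. This is at most $\mu$, since $T\ge L/(2L_0)$ and $N\ge2L_0/p$. Delete assignments from $A$ one at a time until its probability lies in $[\mu,2\mu]$. Deletion cannot increase $\mathcal M1_A$.

The resulting task depends on at most $TN$ positions. Hence $as(f)\le8TN\mu\le\kappa\mu L$. By Lemma 2,

$$\widehat{bs}(f)\le8TN\,(J\Gamma^2)^T\mu_0^{1-1/J}=\mu^{1-1/J}\,e^{O(L/J^2)}.$$

In the last step we used $T\le L/L_0$, $\ln\Gamma=O(L_0/J^2)$, and $\ln(TN)=O(L/J^2)$. Since $J\sim\log_2\ln\kappa$, the proposition follows. This also completes the proof of Theorem 1. ∎

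## 5 Sensitivity Bounds for Simple Classifiers

**Thresholded lexical classifiers.** One might expect linear classifiers with local features to be the least sensitive tasks. With hard labels and uniform bits, they miss the minimum by a power of $1/\mu$.

**Proposition 9.** *Let $\Pi$ be uniform on $\{0,1\}^n$. Suppose that $f(x)=1$ exactly when $\sum_i\varphi_i(x_i,\dots,x_{i+w-1})\ge0$, for arbitrary real functions $\varphi_i$. If $\mu=\mu(f)\in(0,1/2]$, then*

$$\widehat{bs}(f)\ge\tfrac12\,\mu^{\,1-\gamma/w},\qquad\gamma=\log_2(3/2).$$

*Proof.* Let $V_1,\dots,V_w$ be the residue classes of positions modulo $w$, and put $q_c(x)=\Pi(A\mid x^{\oplus V_c})$. Subadditivity of entropy for product measures (Boucheron et al., 2013, Theorem 4.10), applied to $1_A$, states that

$$\mu\ln(1/\mu)\le\sum_c\mathbb E[q_c\ln(1/q_c)].$$

So some $c$ has $\mathbb E[\ln(1/q_c)\mid A]\ge\ln(1/\mu)/w$.

On a cell $x^{\oplus V_c}$, the score is affine in the free bits. After relabeling their values, $A$ is an increasing event on the cell. Resampling all free bits that equal $0$ makes the free bits independently equal to $1$ with probability $3/4$.

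For a nonempty increasing event $B$ on independent bits of bias $b$, the ratio $\ln\Pr_b(B)/\ln b$ is nonincreasing in $b$ (Grimmett, 1999, Theorem 2.38). The mean of $\mathcal M1_A$ on the cell is thus at least $q_c^{\log_2(4/3)}=q_c^{1-\gamma}$. By Jensen's inequality,

$$\mathbb E\,\mathcal M1_A\ge\mathbb E\,q_c^{1-\gamma}=\mu\,\mathbb E[q_c^{-\gamma}\mid A]\ge\mu^{1-\gamma/w}.$$

Now apply Lemma 2 with $p_*=1/2$. ∎

For $w=1$ the exponent is exact. A conjunction of $t$ bits has $\mu=2^{-t}$ and $\mathbb E\,\mathcal M1_A=(3/4)^t=\mu^{1-\gamma}$, where $1-\gamma\approx0.415$. Lemma 2 then determines its average block sensitivity within a factor $O(t)$.

**Max pooling.** Rare labels also occur inside balanced tasks, such as deciding whether any sentence of a document has a given property. Theorem 1 gives the least sensitivity of such a task over all possible sentence detectors.

**Proposition 10.** *Let a document consist of $m$ independent sentences from a $(k,p)$-source on $\Sigma^n$. For a task $f$ on sentences, let $F(x)=\max_{t\le m}f(x^{(t)})$. As $\kappa=\min\{n/\ln m,\,m\}\to\infty$,*

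$$\min_{f:\ 1/4\le\Pr[F=1]\le3/4}\widehat{bs}(F)=m^{(1+o(1))/\log_2\ln\kappa}.$$

*Proof.* Use an optimal partition for $f$ in each sentence. The blocks of sentence $t$ contribute $bs(f,x^{(t)})$ whenever all other sentences are negative. That event is independent of $x^{(t)}$, and has probability at least $1/4$ under the balance condition. Hence $\widehat{bs}(F)\ge(m/4)\,\widehat{bs}(f)$.

Conversely, the variance of a $\pm1$ variable is twice the probability that two independent copies differ. A union bound gives $s(F,x,P)\le\sum_ts(f,x^{(t)},P^{(t)})$, where $P^{(t)}$ is the part of $P$ in sentence $t$. Hence $\widehat{bs}(F)\le m\,\widehat{bs}(f)$.

The balance condition forces $1/(4m)\le\mu(f)\le1/2$, so Theorem 1 gives the lower bound. Proposition 6 with $\mu=1/(2m)$ gives a detector with $1/(2m)\le\mu(f)\le1/m$. This detector satisfies the balance condition and yields the upper bound. Both applications change $\kappa$ by at most a constant factor. ∎

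## 6 Discussion

**Block sensitivity and ordinary sensitivity.** Hahn et al. (2021) find $as$ and $\widehat{bs}$ strongly correlated on sampled functions of seven bits, and use the former as a substitute at greater lengths. Near their minima, the two measures conflict. By Proposition 3, for fixed $\varepsilon$ and large $J$, a task with $\mu=\mu(f)\le1/2$ and $\widehat{bs}(f)<p_*\mu^{1-1/J}$ must have

$$as(f)>\exp\big(2^{(1-\varepsilon)J}\big)\,\mu\ln(1/\mu).$$

On uniform bits, this exceeds the edge-isoperimetric minimum (Harper, 1964) by a factor doubly exponential in $J$.

**Classical block sensitivity.** In the definition of Nisan (1991), a block counts fully whenever flipping it changes the label. Its average has been studied by Bernasconi (1996), Aaronson (2011), and Köhler-Schindler and Steif (2024), who give large gaps from average sensitivity. That measure is at least $1$ for every nonconstant function, so it has no counterpart of Theorem 1. We know of no earlier general lower bound on $\widehat{bs}$ in terms of $\mu$ of larger order than $\mu\log(1/\mu)$.

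**Resampling and maximal functions.** Keeping a symbol with probability proportional to a conditional expectation is a form of rejection sampling. Rules of this kind underlie the tampering and resetting attacks of Mahloujifar et al. (2018). Their attacker sees each redrawn value before making the next decision, whereas here all redrawing happens at the end. Fair laws on cells correspond to the local sets of Köhler-Schindler and Steif (2024).

Proposition 3 is also a reverse maximal inequality, in the tradition of Stein (1969) and Ivanisvili et al. (2016). For indicators, Stein's $L\log L$ inequality gives a gain of order $\log(1/\mu)$. The larger gain here comes from the freedom to choose any set of coordinates.

**Sources of the techniques.** The combination of a sequential coupling, Pinsker's inequality and Cauchy–Schwarz follows Marton (1996), as does the use of contraction for Markov chains. Lemma 5 is an elementary instance of entropy factorization (see Caputo and Parisi, 2021). The sets in Section 4 are preimages of Bohr-type boxes, and Lemma 8 uses the Fourier method for anticoncentration (Halász, 1977). A doubly exponential hierarchy of scales also arises in the resilience problem of Bandeira et al. (2017), where signs are flipped deterministically.

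**Limitations.** The results are asymptotic. Their error terms decay slowly and depend on $k$ and $p$, so they make no numerical prediction for existing benchmarks. They concern hard labels and do not cover sources with unbounded memory.

For balanced tasks, we prove a sharp bound only under max pooling. It is natural to ask whether every balanced function of uniform bits with all influences at most $1/m$ has $\widehat{bs}\ge m^{c/\log\log m}$ for an absolute constant $c>0$. We do not prove this. The inequality of Turturean (2026) between influences and fractional certificates may be relevant.

## 7 Conclusion

For Markov sources of fixed order with transition probabilities bounded below, we determined the least average block sensitivity compatible with a rare label, including the leading constant of the correction to the exponent. Both bounds come from counting how often one can take a square root. On uniform bits, the tasks that approach the minimum have far more than the minimal ordinary sensitivity, and cannot be thresholded lexical classifiers of bounded width.
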